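\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\E}{\mathbb E}
\newcommand{\one}[1]{\mathbf 1_{\{#1\}}}
\newcommand{\Reg}{\mathrm{Regret}}
\newcommand{\Dist}{\mathrm{Dist}}
\newcommand{\err}{\mathrm{err}}
\allowdisplaybreaks

\title{No-regret Learning and Equilibrium in First-Price Auctions\\ with Many Small Budget-Constrained Buyers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Regret bounds for a budget-constrained buyer in repeated first-price auctions usually assume stationary competition, although her competitors are learning too. We derive approximate stationarity in markets of many small buyers. Each buyer is eligible for an auction with probability at most $\delta$, the expected number of bidders is of constant order, and budgets are proportional to participation up to a constant factor. Given a public item type, buyers are independent and have value densities bounded above and below. Regret is measured against budget-feasible switches to a fixed bidding rule on any set of values. Whatever algorithms the buyers use, if their total regret per round is $\bar r$, then prices agree with those of a unique mean-field equilibrium, auction by auction, up to mean squared error $O(\bar r+\delta)$. Conversely, play close to this equilibrium has small regret. We also show that small regret is attainable. If winning bids are public and no item type is rare, a decentralized pacing algorithm used by all buyers approaches the equilibrium. No buyer can then gain more than $\tilde O(n^{-1/12})+O(\delta^{1/3})$ per auction from any other non-anticipating strategy, where $n$ is the least expected number of auctions of a buyer.
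\end{abstract}

\section{Introduction}

Display advertisements are now sold mostly through first-price auctions, and advertisers hand their budgets to algorithms that learn how to bid. Ai et al.~\cite{ai} began the study of regret for such a buyer, and Wang et al.~\cite{wang} obtained $\tilde O(\sqrt T)$ regret without discounting. Both works assume that the highest competing bid is drawn from a fixed distribution.

Ai et al.\ defend this assumption informally: the market has many buyers, and each of them meets only a few others at a time. However, all buyers react to the same prices, so their bids could drift or cycle together however many they are. This leaves a basic question:
\begin{center}
\itshape When all budget-constrained buyers learn at once, does a large first-price market become stationary, and at what prices?
\end{center}

\paragraph{Challenges and contributions}
There are two obstacles. The first is that low regret does not in general lead to equilibrium in a first-price auction, even without budgets.

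\begin{example}[Feldman, Lucier and Nisan~\cite{fln}]\label{ex}
Two buyers have value $1$ in every round. Both bid a common random number with distribution function $\frac1{e(1-b)}$ on $[0,1-1/e]$, and a fair coin breaks the tie. Each earns $1/e$ per round, and no fixed bid earns more. So neither has regret, yet the price fluctuates forever with mean $1-2/e\approx0.26$. The equilibrium price is $1$.
\end{example}

Ahunbay and Bichler~\cite{ab} show that low-price outcomes without regret also exist for continuous i.i.d.\ values.

The second obstacle comes from budgets. Against arbitrary competition, a budget-constrained buyer cannot guarantee vanishing regret~\cite{bg}. Thus low regret seems to require a stable market, which is what we want to prove. For second-price auctions, Balseiro and Gur~\cite{bg} break this circle by assuming that expenditures are strongly monotone. They ask how to extend their approach to first-price auctions, where each buyer must learn a whole bidding function.

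We overcome both obstacles when each buyer is eligible for an auction with probability at most $\delta$, under the independence, density and budget conditions of Section~\ref{sec:prelim}. Buyers may differ in their values, budgets and targeting. The expected number of bidders per auction stays bounded, so bid shading does not vanish as the market grows.
\begin{itemize}
\item \emph{Low regret is equivalent to equilibrium} (Theorem~\ref{thm:main}). Here regret allows a buyer to switch to another bidding rule on any set of values, within her budget. For arbitrary strategies with total regret $\bar r$ per round, prices are within mean squared error $O(\bar r+\delta)$ of those that a unique mean-field equilibrium produces from the same values. The winners agree in all but an $O(\sqrt{\bar r+\delta})$ fraction of rounds, and every buyer faces nearly stationary competition. Conversely, outcomes near the equilibrium have low regret.
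\item \emph{Low regret is attainable by all buyers at once} (Theorem~\ref{thm:alg}). Suppose winning bids are public and no item type is rare. We give an algorithm that does not know the value distributions and brings the market near the equilibrium when all buyers run it. Running it is an approximate Nash equilibrium of the repeated game, against all non-anticipating deviations.
\end{itemize}
The main tool is an inequality for a single auction (Lemma~\ref{lem:bids}). A small buyer who deviates faces essentially the \emph{winning} price. The total payoff of deviations to equilibrium bids is therefore bounded below by a function of that price alone, and suitable weights make this function a convex quadratic.

\subsection{Related Work}

\paragraph{Repeated auctions with budgets}
The single-buyer results~\cite{ai,wang} extend work without budgets~\cite{hzw}. Balseiro, Besbes and Weintraub~\cite{bbw} introduce fluid mean-field equilibria for second-price auctions. Balseiro, Kroer and Kumar~\cite{bkk} show that first-price auctions have equilibria in which buyers scale their values and then apply a common shading function. Our equilibrium is a Poisson version of theirs. The division of our analysis into simultaneous learning and unilateral deviations follows~\cite{bg}.

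For second-price pacing, equilibria are PPAD-hard in general~\cite{ckk}, and convergence is known under additional conditions~\cite{bg,ak2}. For first-price auctions, convergence and uniqueness are known when bids are restricted to multiples of values~\cite{borgs,fppe,ak1}. Such bids are not best responses for a utility maximizer. Gaitonde et al.~\cite{gllls} and Fikioris and Tardos~\cite{ft} bound liquid welfare without establishing convergence.

\paragraph{Learning in first-price auctions without budgets}
Convergence has been studied for mean-based learners~\cite{feng,deng} and for gradient dynamics~\cite{azl,burg}. The closest work is~\cite{ab}. It proves uniqueness of Bayesian coarse correlated equilibria supported on symmetric strategies, given a strictly concave prior or strictly increasing strategies. Its certificate is a weighted sum of deviation gains that bounds a quadratic distance, and ours has the same form. We use small buyers in place of symmetry, concavity and restrictions on strategies, and we allow budgets.

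\paragraph{Smoothness and large games}
Adding up deviation payoffs and comparing them with the price is the smoothness method~\cite{st,hst}. Large markets are known to improve its welfare bounds in other auctions~\cite{filrs}. That a player in a Poisson population sees the same environment as an outsider is Myerson's environmental equivalence~\cite{myerson}.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Auction mechanism}
There are $N$ buyers and $T$ rounds, and buyer $i$ has budget $B_i=\rho_iT$. Round $t$ offers an item with a public type $z_t$ from a finite set. Given $z_t=z$, and independently across buyers, buyer $i$ is \emph{eligible} with probability $p_i^z$. She then has a private value $v_{i,t}$ with density $g_i^z$ on $[0,1]$. Otherwise $v_{i,t}=0$ and she cannot bid. Types and values are i.i.d.\ across rounds. Let $p_i=\E_z[p_i^z]>0$.

An eligible buyer bids $b_{i,t}\in[0,1]$ or abstains. The highest bidder $I_t$ wins and pays her bid $P_t$. If nobody bids, then $I_t=\emptyset$ and $P_t=0$, and quantities indexed by $\emptyset$ are zero. Let $m_{i,t}$ be the highest bid of the buyers other than $i$, or $0$ if there is none. Let $x_{i,t}(b)$ indicate that $i$ would win with bid $b$. Ties may be broken in any way, since we use only
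\[
\one{b>m_{i,t}}\le x_{i,t}(b)\le\one{b\ge m_{i,t}}.
\]
A \emph{non-anticipating} strategy chooses $b_{i,t}$ from $z_t$, $v_{i,t}$, fresh private randomness and any information about the past. The past may include shared random numbers. We write $\E_t$ and $\Pr_t$ for conditioning on the entire past before round $t$. Given the past and $z_t$, the pair $(v_{i,t},b_{i,t})$ is independent of $m_{i,t}$.

The following assumption is in force throughout. Its density condition is that of~\cite[Assumption 3.5]{wang}.

\begin{assumption}\label{ass}
There are $L\ge2$ and $\delta\le\frac12$ such that, for all $i$ and $z$,
\[
p_i^z\le\delta,\qquad \frac1L\le\sum_jp_j^z\le L,\qquad \frac1L\le g_i^z\le L\ \text{ on }[0,1],\qquad \frac1L\le\frac{\rho_i}{p_i}\le L.
\]
\end{assumption}

The letter $C$ denotes positive constants that depend only on $L$ and may change from line to line. For $d\in\mathbb R^N$ we put $\|d\|^2=\sum_ip_id_i^2$.

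\paragraph{Buyers' targets and regret}
The expected utility and spending of buyer $i$ are
\[
u_i=\E\sum_t(v_{i,t}-b_{i,t})x_{i,t}(b_{i,t}),\qquad s_i=\E\sum_tb_{i,t}x_{i,t}(b_{i,t}).
\]
A \emph{switch} is a pair of measurable functions $(\omega,\hat b)$. Whenever the buyer is eligible with item type $z$ and value $v$, it replaces her action by $\hat b(z,v)$ with probability $\omega(z,v)$. The new action may be abstention. The bids of the others are held fixed. If $u_i'$ and $s_i'$ denote the expected utility and spending under a finite mixture of switches, then
\[
\Reg_i=\sup\{u_i'-u_i:\ s_i'\le B_i\},\qquad \bar r=\frac1T\sum_i\Reg_i .
\]
If every buyer has regret at most $\epsilon p_iT$, that is, $\epsilon$ per auction, then $\bar r\le L\epsilon$.

Against i.i.d.\ competition, this is the usual regret against the best randomized bidding rule that meets the budget in expectation. In general it can be larger, since a switch may act on some values only. Without budgets it is external regret taken value by value, the notion behind Bayesian coarse correlated equilibrium in~\cite{hst,ab}. A switch cannot depend on the original bid, so no swap regret is involved.

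\paragraph{Mean-field equilibrium}
Let $\mathcal A=[-\ln(6L),0]^N$. A vector $a\in\mathcal A$ assigns buyer $i$ the multiplier $\alpha_i=e^{a_i}$ and the \emph{paced value} $w_i=\alpha_iv_i$. For each type $z$, which we suppress on the left, define on $[0,1]$
\begin{gather*}
\mu_i(w)=\frac{p_i^z}{\alpha_i}\,g_i^z\Big(\frac w{\alpha_i}\Big),\qquad \mu=\sum_i\mu_i,\qquad M_i(w)=\int_w^1\mu_i,\\
K(w)=e^{-\sum_iM_i(w)},\qquad U(w)=\int_0^wK,\qquad \beta(w)=w-\frac{U(w)}{K(w)},
\end{gather*}
where densities vanish outside $[0,1]$. Suppose paced values formed a Poisson process of intensity $\mu$. Their maximum $\tilde W$, set to $0$ if there are none, would have distribution function $K$, and $\beta$ would be the symmetric equilibrium bid. We have $\mu_i\le6L^2p_i^z$, $\mu\le\bar\mu:=6L^3$, $K\ge e^{-L}$ and $0\le\beta(w)\le w$. Almost everywhere,
\begin{equation}\label{eq:ode}
K'=\mu K,\qquad \beta'(w)=\mu(w)(w-\beta(w))\in[0,\bar\mu].
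\end{equation}
Since $|1-x-e^{-x}|\le x^2/2$ for $x\ge0$, the real market satisfies
\begin{equation}\label{eq:poisson}
\Big|\prod_j(1-M_j)-K\Big|\le L\delta,\qquad \Big|\prod_{j\ne i}(1-M_j)-K\Big|\le2L\delta .
\end{equation}

The expenditure of buyer $i$ in the Poisson market is $e_i(a)=\E_z\int_0^1\beta K\mu_i$. We call $a^*$ an \emph{equilibrium} if
\[
e_i(a^*)\le\rho_i\ \text{ for all }i,\quad\text{with equality whenever }a_i^*<0 .
\]
Restricting to $\mathcal A$ loses no solution with $a^*\le0$, because $e_i(a)\le p_i\alpha_i$. Lemma~\ref{lem:mono} shows that there is exactly one equilibrium. Stars denote the objects it defines.

Let $F^*=F_z^*$ be the distribution function of $\beta^*(\tilde W^*)$. For $b\ge0$, let $y$ be the largest point with $\beta^*(y)\le b$. Then $F^*(b)=K^*(y)$, and convexity of $U^*$ gives
\begin{equation}\label{eq:br}
(w-b)F^*(b)\le U^*(y)+(w-y)K^*(y)\le U^*(w).
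\end{equation}
Equality holds at $b=\beta^*(w)$. Hence $\beta^*(\alpha_i^*v)$ is an optimal budget-constrained response to $F^*$, with Lagrange multiplier $1/\alpha_i^*-1$.

On the values of round $t$, the equilibrium would sell to the eligible buyer $I_t^*$ with the largest $\alpha_i^*v_{i,t}$, at the price $P_t^*=\beta^*(\max_i\alpha_i^*v_{i,t})$. We measure the distance of the actual play from this outcome by
\[
D_t=\E_t\big[(P_t-P_t^*)^2\big]+\Pr\nolimits_t(I_t\ne I_t^*)^2,\qquad \Dist=\frac1T\sum_t\E D_t .
\]

\section{Equilibrium, Bidding Algorithm and Analysis}

We first treat arbitrary strategies and show that regret controls the distance from equilibrium. We then give an algorithm that makes both small. All proofs are in the appendices.

\subsection{Arbitrary Strategies}\label{sec:any}

Fix a round $t$, its past and a vector $a\in\mathcal A$. The vector is a device of the analysis, and the buyers need not use it. Put $w_i=\alpha_iv_{i,t}$ and $W=\max_iw_i$, and let $I^a$ be the eligible buyer with the largest $w_i$, or $\emptyset$ if there is none. We test the play against a switch to $\beta$ whose probability decreases with the value:
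\[
\theta=\frac1{2+2\bar\mu},\qquad \omega(w)=1-\theta\beta(w).
\]
Its gain, measured in paced values, is
\[
R_{i,t}(a)=\E_t\Big[\omega(w_i)\Big((w_i-\beta(w_i))\,x_{i,t}(\beta(w_i))-(w_i-b_{i,t})\,x_{i,t}(b_{i,t})\Big)\Big],
\]
and $R_t(a)=\sum_iR_{i,t}(a)$. The first lemma says that this one switch detects both mispricing and misallocation.

\begin{lemma}\label{lem:bids}
For any non-anticipating strategies,
\[
\E_t\Big[\frac\theta2\big(P_t-\beta(w_{I_t})\big)^2+\frac12\big(W-w_{I_t}\big)\Big]\le R_t(a)+L\delta .
\]
Consequently, $\mathcal E_t(a):=\E_t[(P_t-\beta(W))^2+W-w_{I_t}]\le C(R_t(a)+L\delta)$.
\end{lemma}

Budgets concern individual payments, so we next pass from the price to each buyer's expected spending $S_{i,t}=\E_t[P_t\one{I_t=i}]$.

\begin{lemma}\label{lem:spend}
We have $\Pr_t(I_t\ne I^a)\le C\sqrt{\mathcal E_t(a)}$. Moreover, for every $d\in\mathbb R^N$,
\[
\Big|\sum_id_i\big(S_{i,t}-e_i(a)\big)\Big|\le C\|d\|\sqrt{\mathcal E_t(a)+\delta}.
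\]
\end{lemma}

It remains to identify the multipliers. The next lemma plays the role of the monotonicity assumption in~\cite{bg}. It holds in the logarithms of the multipliers.

\begin{lemma}\label{lem:mono}
There is $\sigma>0$, depending only on $L$, such that
\[
\sum_i(a_i-a_i')\big(e_i(a)-e_i(a')\big)\ge\sigma\|a-a'\|^2\qquad\text{for all }a,a'\in\mathcal A.
\]
There is a unique equilibrium $a^*$, and $\sum_i(a_i-a_i^*)(e_i(a)-\rho_i)\ge\sigma\|a-a^*\|^2$ for all $a\in\mathcal A$.
\end{lemma}

The three lemmas combine into an inequality that drives both theorems.

\begin{lemma}\label{lem:master}
There are $C_1,C_2>0$, depending only on $L$, such that for every round, every past and every $a\in\mathcal A$,
\[
D_t\le C_1\sum_i(a_i-a_i^*)(S_{i,t}-\rho_i)+C_2\big(R_t(a)+2L\delta\big).
\]
\end{lemma}

For the converse, we bound what a buyer can earn when prices are close to equilibrium. For $\alpha\in[\frac1{6L},1]$ and $h>0$, let
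\[
\Lambda_i(\alpha)=\frac{\E[U^*(\alpha v_{i,1})]}{\alpha}+\Big(\frac1\alpha-1\Big)\rho_i,\qquad
\err_i(h)=\E\sum_tp_i^{z_t}\Big(h+\delta+\frac{(P_t-P_t^*)^2}{h^2}\Big),
\]
and let $\Lambda_i^*=\min_\alpha\Lambda_i(\alpha)$.

\begin{lemma}\label{lem:upper}
Fix any play. Evaluate any non-anticipating bids of buyer $i$ against the competing bids of that play. If their expected spending is at most $B_i$, then their expected utility is at most $T\Lambda_i^*+C\,\err_i(h)$ for every $h>0$.
\end{lemma}

We now apply Lemma~\ref{lem:master} with the Lagrange multipliers of the problems that define the buyers' regrets. Both terms on its right side are then controlled by regret.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass}, let the buyers use any non-anticipating strategies with $s_i\le B_i$. Then
\[
\Dist\le C(\bar r+\delta)\qquad\text{and}\qquad \bar r\le C(\Dist+\delta)^{1/3}.
\]
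Moreover, let $F_{i,t}$ be the distribution function of $m_{i,t}$ given the entire past and $z_t$. For every buyer $i$,
\[
\frac1T\sum_t\E\int_0^1\big|F_{i,t}(b)-F_{z_t}^*(b)\big|\,db\le\sqrt{\Dist}+2L\delta\le C\sqrt{\bar r+\delta}.
\]
\end{theorem}

The last bound is the stationarity assumed in~\cite{ai,wang}, in approximate form. The absolute value is inside the average over rounds, so the bound also excludes price cycles that cancel over time. The constants do not depend on $N$, $T$ or the number of item types.

\begin{remark}
With $\theta=0$ and $a=0$, the proof of Lemma~\ref{lem:bids} gives $\E_t[\max_iv_{i,t}-v_{I_t,t}]\le R_t(0)+L\delta$. This needs densities but no bounds on them, and the switch replaces every bid. So without budgets, the welfare loss per round is at most $L\delta$ plus the total \emph{ordinary} regret per round against fixed bidding rules. For general independent buyers, smoothness guarantees a $1-1/e$ share of the optimal welfare~\cite{st,hst}.
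\end{remark}

\subsection{Learning from Winning Bids}\label{sec:alg}

Theorem~\ref{thm:main} does not say that uninformed buyers can achieve low regret together. We now show that they can when $P_t$ is announced to all buyers after each round. Losing bids are never revealed.

Let $n=T\min_ip_i\ge4$. Algorithm~\ref{alg} divides time into phases common to all buyers. Within a phase, a buyer keeps her multiplier fixed and runs exponential weights for every paced value. She learns from the rounds in which she is ineligible, because there the winning bid equals $m_{i,t}$. Between phases she adjusts the logarithm of her multiplier according to her spending, in the manner of adaptive pacing~\cite{bg}.

\begin{algorithm}[htbp]
\caption{Pacing and shading for buyer $i$}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input}: $B_i$, $T$, $L$, $n$
\State $J\gets\lfloor\sqrt n\rfloor$, $\ell\gets\lfloor T/J\rfloor$, $\gamma\gets J^{-1/2}$, $\eta\gets\sqrt{\ln(\ell+1)/\ell}$, $a_{i,1}\gets0$
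\For{phase $j=1,\dots,J$}
\State $c(z,b)\gets0$ for all types $z$ and all $b\in\Gamma=\{0,\frac1\ell,\dots,1\}$
\For{each of the $\ell$ rounds $t$ of the phase}
\If{eligible and the remaining budget is at least $1$}
\State $w\gets e^{a_{i,j}}v_{i,t}$
\State Bid $b\in\Gamma\cap[0,w]$ with probability proportional to $\exp(\eta(w-b)c(z_t,b))$
\EndIf
\State If ineligible, add $\one{b>P_t}$ to $c(z_t,b)$ for every $b\in\Gamma$
\EndFor
\State $y_{i,j}\gets1-(\text{spending in phase }j)/(\rho_i\ell)$
\State $a_{i,j+1}\gets$ the projection of $a_{i,j}+\gamma y_{i,j}$ onto $[-\ln(6L),0]$
\EndFor
\State Abstain in any remaining rounds
\end{algorithmic}
\end{algorithm}

\paragraph{Analysis of regret}
The algorithm never exceeds the budget and never bids above the value. Put
\[
\epsilon_n=n^{-1/4}\sqrt{\ln n},\qquad J_0=J-\lceil\ln(6L)/\gamma\rceil-1.
\]
The next two lemmas concern a buyer $i$ who follows Algorithm~\ref{alg}, against any non-anticipating strategies of the others. Both assume that $n$ exceeds a constant depending on $L$.

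\begin{lemma}\label{lem:budget}
With probability at least $1-Je^{-\sqrt n/6}$, her remaining budget is at least $1$ throughout the first $J_0$ phases. Also, $\E[y_{i,j}^2]\le C$ for every $j$.
\end{lemma}

\begin{lemma}\label{lem:hedge}
Suppose every item type has probability at least $1/L$. Let $j\le J_0$ and $w_t=e^{a_{i,j}}v_{i,t}$. Let the functions $\omega(z,w)\in[0,1]$ and $\hat b(z,w)\in[0,w]$ be determined by the past before phase $j$, and put $\hat b_t=\hat b(z_t,w_t)$. Then
\[
\E\sum_{t\in\text{phase }j}\omega(z_t,w_t)\Big((w_t-\hat b_t)x_{i,t}(\hat b_t)-(w_t-b_{i,t})x_{i,t}(b_{i,t})\Big)\le Cp_i\ell\epsilon_n .
\]
\end{lemma}

This time we apply Lemma~\ref{lem:master} with the buyers' current multipliers. Lemma~\ref{lem:hedge} bounds its second term, and its first term telescopes under the pacing update.

\begin{theorem}\label{thm:alg}
Suppose Assumption~\ref{ass} holds, every item type has probability at least $1/L$, winning bids are public, and $n=T\min_ip_i\ge4$.
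\begin{enumerate}
\item If all buyers, or all but one, follow Algorithm~\ref{alg}, then $\Dist\le C(\epsilon_n+\delta)$.
\item If all follow it, then $\Reg_i\le Cp_iT(\epsilon_n+\delta)^{1/3}$ for every $i$.
\item If buyer $i$ alone changes to any budget-feasible non-anticipating strategy, her expected utility rises by at most $Cp_iT(\epsilon_n+\delta)^{1/3}$.
\end{enumerate}
\end{theorem}

In part 3, the deviating buyer may know all distributions and the entire past, and the others react to her bids. The scale $p_iT$ is that of her benchmark $T\Lambda_i^*$, because $U^*(w)\ge e^{-L}w$ gives $p_i/C\le\Lambda_i^*\le p_i$.

\section{Discussion and Conclusion}

Under Assumption~\ref{ass} with small $\delta$, low regret and closeness to the mean-field equilibrium are equivalent, and either implies nearly stationary competition. Outcomes like Example~\ref{ex} cannot persist in such a market. Under the further conditions of Theorem~\ref{thm:alg}, simple learners reach the equilibrium approximately and have little reason to deviate. This gives a first-price counterpart of the market results of Balseiro and Gur for small buyers.

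The results have limits. Utilities are undiscounted and budgets are large, so we do not cover the discounted dynamic program of~\cite{ai}. The constants depend exponentially on $L$. Algorithm~\ref{alg} uses a known horizon and synchronized phases, and we do not claim that its rates are optimal. It would be interesting to know whether multipliers and shading can be learned at the same speed, and whether Lemma~\ref{lem:bids} has an analogue for auctions with several slots.

\appendix

\section{Omitted Proofs in Section~\ref{sec:any}}

In the proofs of Lemmas~\ref{lem:bids}, \ref{lem:spend} and~\ref{lem:master}, we condition on the past and drop the index $t$.

\subsection{Proof of Lemma~\ref{lem:bids}}

We also condition on the item type and average over it at the end. Define the signed integral
\[
\Omega(p)=\int_p^{\beta(1)}(1-\theta b)\,db,\qquad p\in[0,1].
\]

\emph{Payoff of the switch.} The variable $w_i$ is independent of $m_i$ and has density $\mu_i$ on $(0,1]$. We first integrate over $w_i$ and then use $m_i\le P$:
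\begin{align*}
\sum_i\E\big[\omega(w_i)(w_i-\beta(w_i))x_i(\beta(w_i))\big]
&\ge\sum_i\E\int_0^1\omega(w)(w-\beta(w))\one{\beta(w)>m_i}\mu_i(w)\,dw\\
&\ge\E\int_0^1\omega(w)\beta'(w)\one{\beta(w)>P}\,dw\ \ge\ \E\,\Omega(P).
\end{align*}
The second step uses \eqref{eq:ode}. The last substitutes $b=\beta(w)$ and notes that $\Omega(P)\le0$ when $P\ge\beta(1)$. The weighted payoffs of the actual bids add up to $\omega(w_I)(w_I-P)$, also when $I=\emptyset$. Hence
\begin{equation}\label{eq:R}
R(a)\ge\E\big[\Omega(P)-\omega(w_I)(w_I-P)\big].
\end{equation}

\emph{Completing the square.} The function $\Omega$ is quadratic, with $\Omega''=\theta$ and $\Omega'(\beta(w))=-\omega(w)$. So for all $p$ and $w$,
\begin{equation}\label{eq:square}
\Omega(p)-\omega(w)(w-p)=\frac\theta2\big(p-\beta(w)\big)^2+H(w),
\end{equation}
where $H(w)=\Omega(\beta(w))-\omega(w)(w-\beta(w))$. By the choice of $\theta$, almost everywhere
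\[
H'(w)=-1+\theta\beta(w)+\theta\beta'(w)(w-\beta(w))\in[-1,-\tfrac12].
\]
Therefore $H(w_I)\ge H(W)+\frac12(W-w_I)$.

\emph{The mean of $H$.} In the Poisson market $\E H(\tilde W)=0$, because \eqref{eq:ode} gives
\[
\E\,\Omega(\beta(\tilde W))=\E\int_{\tilde W}^1\omega\beta'=\int_0^1\omega\beta'K=\int_0^1\omega(w)(w-\beta(w))K'(w)\,dw=\E\big[\omega(\tilde W)(\tilde W-\beta(\tilde W))\big].
\]
The atom of $\tilde W$ at zero contributes nothing to the last term. The variable $W$ has distribution function $\prod_j(1-M_j)$, and $|H'|\le1$. So \eqref{eq:poisson} yields $\E H(W)\ge-L\delta$. Together with \eqref{eq:R} and \eqref{eq:square}, this proves the first claim.

The second claim follows from $(P-\beta(W))^2\le2(P-\beta(w_I))^2+2\bar\mu(W-w_I)$. \qed

\subsection{Proof of Lemma~\ref{lem:spend}}

Write $\mathcal E=\mathcal E(a)$ and $\Delta_i=\min\{w_i,\min_{j\ne i}|w_i-w_j|\}$. Given the type, the density of $w_i$ on $(0,1]$ is at most $6L^2p_i^z$, and the expected number of eligible rivals is at most $L$. Hence $\Pr(v_i>0,\ \Delta_i\le y)\le Cp_iy$ for all $y\ge0$.

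If $I\ne I^a$ and buyer $i$ is one of the two, then she is eligible and $\Delta_i\le W-w_I$. For any $\tau>0$, either $\Delta_i\le\tau|d_i|$ or $|d_i|\le(W-w_I)/\tau$. Thus
\[
\E\big[(|d_I|+|d_{I^a}|)\one{I\ne I^a}\big]\le\sum_i|d_i|\Pr(v_i>0,\ \Delta_i\le\tau|d_i|)+\frac{2\mathcal E}\tau\le C\tau\|d\|^2+\frac{2\mathcal E}\tau .
\]
Optimizing over $\tau$ bounds the left side by $C\|d\|\sqrt{\mathcal E}$. Taking every $d_i=1$ proves the first claim.

Next, $\sum_id_iS_i=\E[d_IP]$, and
\[
|d_IP-d_{I^a}\beta(W)|\le|d_I|\,|P-\beta(W)|+(|d_I|+|d_{I^a}|)\one{I\ne I^a}.
\]
Only eligible buyers win, so $\E[d_I^2]\le\|d\|^2$. By Cauchy--Schwarz, the right side has mean at most $C\|d\|\sqrt{\mathcal E}$. Finally,
\[
\E\big[\beta(W)\one{I^a=i}\big]=\E_z\int_0^1\beta\mu_i\prod_{j\ne i}(1-M_j),
\]
which is within $2L\delta p_i$ of $e_i(a)$ by \eqref{eq:poisson}. Since $\sum_ip_i|d_i|\le\sqrt L\|d\|$, the second claim follows. \qed

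\subsection{Proof of Lemma~\ref{lem:mono}}

Both sides of the first inequality are averages over types. So we fix one type and, in this part of the proof, write $p_i$ for $p_i^z$ and $e_i$ for the expenditure on that type. Put $d=a-a'$. At the point $a'+sd$, where $s\in[0,1]$, define
\[
\kappa=\sum_id_i\mu_i,\qquad A(w)=\int_w^1\kappa=\sum_id_iM_i(w).
\]
We claim that $\sum_id_i(e_i(a)-e_i(a'))=\int_0^1Q(s)\,ds$, where
\begin{equation}\label{eq:Q}
Q(s)=\frac12\int_0^1w^2K\sum_{i,j}(d_i-d_j)^2\mu_i\mu_j\,dw+\frac12\int_0^1A^2\,(wK)'\,dw .
\end{equation}

\emph{The identity.} Both sides of the claim are continuous under bounded almost-everywhere convergence of the densities, and the claim does not involve their lower bound. So we may take the densities smooth and compactly supported in $(0,1)$.

Let $\Pi=\beta K=wK-U$, so that $e_i=p_i\int\Pi(\alpha_iv)g_i(v)\,dv$. From $\partial_sM_i=wd_i\mu_i$ we get $\partial_sK=-w\kappa K$. Therefore
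\[
\partial_w\Pi=w\mu K,\qquad \partial_s\Pi=-w^2\kappa K+\int_0^wy\,\kappa(y)K(y)\,dy .
\]
Also $\frac{d}{ds}e_i=\int\mu_i\,(d_iw\,\partial_w\Pi+\partial_s\Pi)\,dw$. Multiply by $d_i$, sum over $i$ and exchange the order of integration:
\[
\frac d{ds}\sum_id_ie_i=\int_0^1w^2K\Big(\mu\sum_id_i^2\mu_i-\kappa^2\Big)dw+\int_0^1wK\kappa A\,dw .
\]
The first integral is the first term of \eqref{eq:Q}. In the second, $\kappa A=-(A^2)'/2$. Integration by parts gives the second term of \eqref{eq:Q}, since $A(1)=0$ and $wK$ vanishes at $0$.

\emph{The lower bound.} Return to the given densities. Both terms of \eqref{eq:Q} are nonnegative. Let
\[
\nu=\sum_ip_i,\qquad \bar d=\frac1\nu\sum_ip_id_i,\qquad V=\sum_ip_i(d_i-\bar d)^2,\qquad w_0=\frac1{12L^2}.
\]
On $[0,w_0]$ we have $w/\alpha_i\le\frac1{2L}$, so $\mu_i\ge p_i/L$ and $p_i/2\le M_i\le p_i$. Since $\frac12\sum_{i,j}p_ip_j(d_i-d_j)^2=\nu V$, the first term of \eqref{eq:Q} gives $V\le CQ(s)$.

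Next, $A=\bar d\sum_iM_i+\sum_i(d_i-\bar d)M_i$. Thus $\nu|\bar d|/2\le|A(w)|+\sqrt{\nu V}$ on $[0,w_0]$. Square this, integrate over $[0,w_0]$ and use $(wK)'\ge e^{-L}$. We obtain $\bar d^2\le CQ(s)$. Hence $\sum_ip_id_i^2=V+\nu\bar d^2\le CQ(s)$. Integrating over $s$ and averaging over types proves the first inequality.

\emph{Existence and uniqueness.} The map $e$ is continuous. By Brouwer's theorem, the map sending $a$ to the projection of $a+\rho-e(a)$ onto $\mathcal A$ has a fixed point $a^*$. No coordinate of $a^*$ equals $-\ln(6L)$, because there $e_i\le p_i/(6L)<\rho_i$. So $a^*$ is an equilibrium.

For any equilibrium $a^*$ and any $a\in\mathcal A$, every term $(a_i-a_i^*)(e_i(a^*)-\rho_i)$ is nonnegative. Adding these terms to the first inequality, with $a'=a^*$, gives the last inequality of the lemma. If $a$ is also an equilibrium, its left side is at most zero, so $a=a^*$. \qed

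\subsection{Proof of Lemma~\ref{lem:master}}

Let $d=a-a^*$ and $\mathcal E=\mathcal E(a)$. Lemmas~\ref{lem:spend} and~\ref{lem:mono} give
\begin{equation}\label{eq:dual}
\sum_id_i(S_i-\rho_i)\ge\sigma\|d\|^2-C\|d\|\sqrt{\mathcal E+\delta}\ge\frac\sigma2\|d\|^2-C(\mathcal E+\delta).
\end{equation}

We now compare the outcomes defined by $a$ and $a^*$. The density bound gives $|M_i-M_i^*|\le Cp_i^z|d_i|$. As $K,K^*\ge e^{-L}$, it follows that $\sup_w|\beta-\beta^*|\le C\sum_ip_i^z|d_i|$. Moreover, $|\alpha_i-\alpha_i^*|\le|d_i|$, so $(W-W^*)^2\le\sum_id_i^2\one{v_i>0}$. Since $\beta^*$ is $\bar\mu$-Lipschitz,
\[
\E\big[(\beta(W)-P^*)^2\big]\le C\|d\|^2 .
\]
If $I^a\ne I^*$, then two eligible buyers $i\ne j$ have $|w_i-w_j|\le|d_i|+|d_j|$. Hence
\[
\Pr(I^a\ne I^*)\le C\,\E_z\sum_{i\ne j}p_i^zp_j^z(|d_i|+|d_j|)\le C\|d\| .
\]
With Lemma~\ref{lem:spend}, these bounds yield $D\le C(\mathcal E+\|d\|^2)$. Now bound $\|d\|^2$ by \eqref{eq:dual}, and use $\mathcal E+\delta\le C(R(a)+2L\delta)$ from Lemma~\ref{lem:bids}. \qed

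\subsection{Proof of Lemma~\ref{lem:upper}}

Condition on the past and on $z_t$, and let $q_t$ be the conditional mean of $(P_t-P_t^*)^2$. We have $m_{i,t}=P_t$ unless $i$ is eligible. By Markov's inequality and \eqref{eq:poisson}, for every $b$,
\[
\Pr(m_{i,t}\le b)\le\delta+\Pr(P_t^*\le b+h)+\frac{q_t}{h^2}\le F^*(b+h)+2L\delta+\frac{q_t}{h^2}.
\]
By \eqref{eq:br}, $(w-b)F^*(b+h)\le U^*(w)+h$. So for all fixed $w,b\in[0,1]$,
\[
\E\big[(w-b)^+\one{b\ge m_{i,t}}\big]\le U^*(w)+h+2L\delta+\frac{q_t}{h^2}.
\]
The buyer's value and bid are conditionally independent of $m_{i,t}$. We may therefore apply this bound with $w=\alpha v_{i,t}$ in the rounds where she is eligible. Now use
\begin{equation}\label{eq:split}
v-b=\frac{\alpha v-b}{\alpha}+\Big(\frac1\alpha-1\Big)b
\end{equation}
and the bound on her spending. Her expected utility is at most $T\Lambda_i(\alpha)+C\,\err_i(h)$. Minimize over $\alpha$. \qed

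\subsection{Proof of Theorem~\ref{thm:main}}

\emph{Regret bounds distance.} Fix $i$, and let $\varphi(y)=\sup\{u_i':s_i'\le y\}$ for $y\ge0$. Mixtures are allowed, so $\varphi$ is concave and nondecreasing. Abstention gives $\varphi(0)\ge0$, and $\varphi\le p_iT$. Let $\lambda_i\ge0$ be a supergradient at $B_i$. Then $\lambda_iB_i\le\varphi(B_i)-\varphi(0)\le p_iT$, so $\lambda_i\le L$.

Every switch satisfies $u_i'\le\varphi(B_i)+\lambda_i(s_i'-B_i)$. Equivalently,
\begin{equation}\label{eq:lagr}
\big[(u_i'-u_i)-\lambda_i(s_i'-s_i)\big]+\lambda_i(B_i-s_i)\le\Reg_i .
\end{equation}
The switch that changes nothing gives $0\le\lambda_i(B_i-s_i)\le\Reg_i$.

Set $\alpha_i=1/(1+\lambda_i)$. This defines a deterministic $a\in\mathcal A$. Since $a_i^*\le0$ and $-a_i\le\lambda_i$,
\[
(a_i-a_i^*)\sum_t\E[S_{i,t}-\rho_i]=(a_i^*-a_i)(B_i-s_i)\le\lambda_i(B_i-s_i)\le\Reg_i .
\]
Next consider the switch to $\beta(\alpha_iv)$ with probability $\omega(\alpha_iv)$. Because $\alpha_i(v-b-\lambda_ib)=\alpha_iv-b$, the sum $\sum_t\E R_{i,t}(a)$ equals $\alpha_i$ times the bracket in \eqref{eq:lagr}. It is therefore at most $\Reg_i$. Summing Lemma~\ref{lem:master} over $t$ gives $\Dist\le(C_1+C_2)\bar r+2C_2L\delta$.

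\emph{Distance bounds regret.} By \eqref{eq:poisson}, \eqref{eq:split} and the equilibrium condition,
\[
\E\big[(v_{i,t}-P_t^*)\one{I_t^*=i}\big]\ge\frac{\E[U^*(\alpha_i^*v_{i,t})]}{\alpha_i^*}+\Big(\frac1{\alpha_i^*}-1\Big)e_i(a^*)-2L\delta p_i=\Lambda_i(\alpha_i^*)-2L\delta p_i .
\]
The total utility in round $t$ differs from that of the equilibrium outcome by at most $|P_t-P_t^*|+\one{I_t\ne I_t^*}$. Hence
\[
\sum_iu_i\ge T\sum_i\Lambda_i^*-2T\sqrt{\Dist}-2L^2\delta T .
\]
Lemma~\ref{lem:upper} gives $\Reg_i\le T\Lambda_i^*-u_i+C\,\err_i(h)$. Also $\sum_i\err_i(h)\le LT(h+\delta+\Dist/h^2)$. Take $h=(\Dist+\delta)^{1/3}$ and recall that $\Dist\le2$.

\emph{Stationarity.} The $L^1$ distance between two distribution functions is at most the mean distance in any coupling. Given the past and $z_t$, we have $m_{i,t}=P_t$ except with probability at most $\delta$. The distribution function of $P_t^*$ is within $L\delta$ of $F^*_{z_t}$ by \eqref{eq:poisson}. Thus
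\[
\E\int_0^1|F_{i,t}-F^*_{z_t}|\le\delta+\E|P_t-P_t^*|+L\delta .
\]
Average over $t$ and apply Jensen's inequality. \qed

\section{Omitted Proofs in Section~\ref{sec:alg}}

We take $n$ large enough that $\gamma\le\frac1{2L}$, $J_0\ge1$ and $\sqrt n\ge2L$. Note that $p_i\ell\ge\sqrt n/2$. Consequently $\rho_i\ell\ge1$ and $\ell\ge\sqrt n$.

\subsection{Proof of Lemma~\ref{lem:budget}}

The number $X_j$ of rounds of phase $j$ in which $i$ is eligible is binomial with mean $p_i\ell\ge1$. Her spending in that phase is at most $e^{a_{i,j}}X_j$. Hence $\E[y_{i,j}^2]\le1+\E[X_j^2]/(\rho_i\ell)^2\le1+2L^2$.

By the Chernoff bound, $X_j\le2p_i\ell$ for all $j$ with probability at least $1-Je^{-\sqrt n/6}$. On this event $y_{i,j}\ge1-2Le^{a_{i,j}}$. So $y_{i,j}\ge0$ whenever $a_{i,j}\le-\ln(2L)$, and always $\gamma y_{i,j}\ge-1$. By induction,
\[
a_{i,j}+\gamma y_{i,j}\ge-\ln(2L)-1>-\ln(6L).
\]
The projection therefore never moves a point upward, and $a_{i,j+1}\le a_{i,j}+\gamma y_{i,j}$. Summing gives $\sum_{j\le J_0}y_{i,j}\ge-\ln(6L)/\gamma$. Her spending in the first $J_0$ phases is thus at most
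\[
\rho_i\ell\big(J_0+\ln(6L)/\gamma\big)\le\rho_i\ell(J-1)\le B_i-1. \tag*{\qed}
\]

\subsection{Proof of Lemma~\ref{lem:hedge}}

We use the standard bound for exponential weights~\cite[Theorem 2.2]{cbl}. With $k$ actions, rate $\eta$ and any sequence of at most $\ell$ reward vectors in $[0,1]^k$, the total reward averaged under the weights is at least that of any fixed action minus $(\ln k)/\eta+\eta\ell/8$.

Condition on the past before phase $j$, and fix $z$ and $w$. For $b\in\Gamma\cap[0,w]$, let $f_t(b)=(w-b)\one{b>m_{i,t}}$. Let $\bar f_t$ be the average of $f_t$ under the distribution that the counters prescribe for $(z,w)$ in round $t$.

On the rounds of type $z$ in which $i$ is ineligible, this distribution is exponential weights for the rewards $f_t$. So for every fixed $b$, the sum of $f_t(b)-\bar f_t$ over these rounds is at most $\frac98\sqrt{\ell\ln(\ell+1)}$. Given the past and $z_t=z$, ineligibility is independent of $m_{i,t}$ and has the constant probability $1-p_i^z\ge\frac12$. Hence
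\[
\E\sum_{t\in\text{phase }j}\one{z_t=z}\big(f_t(b)-\bar f_t\big)\le3\sqrt{\ell\ln(\ell+1)} .
\]
For $\hat b\in[0,w]$, let $b$ be the smallest grid point in $(\hat b,w]$, or $0$ if there is none. In both cases $(w-\hat b)\one{\hat b\ge m_{i,t}}\le f_t(b)+1/\ell$. As $\ell\ge\sqrt n$, we obtain
\[
\E\sum_{t\in\text{phase }j}\one{z_t=z}\Big((w-\hat b)\one{\hat b\ge m_{i,t}}-\bar f_t\Big)\le C\ell\epsilon_n .
\]

Take $\hat b=\hat b(z,w)$, integrate against $\omega(z,w)\mu_i(w)\,dw$, and sum over $z$. The total mass is at most $\sum_zp_i^z\le Lp_i$. Since $w_t$ is conditionally independent of $m_{i,t}$, this proves the bound for the bids prescribed by the counters.

The actual bid differs from the prescribed one only if the remaining budget is below $1$. That event is determined by the past, so it is independent of current eligibility. By Lemma~\ref{lem:budget}, it adds at most $p_i\ell Je^{-\sqrt n/6}\le Cp_i\ell\epsilon_n$. \qed

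\subsection{Proof of Theorem~\ref{thm:alg}}

If $n$ is below a constant depending on $L$, the claims follow by enlarging $C$. Indeed, $\Dist\le2$, the algorithm has nonnegative utility, and no strategy earns more than $p_iT$. So we assume $n$ is large. The rounds after phase $J_0$ number at most $(J-J_0)\ell+J\le CT\epsilon_n$.

\emph{Part 1.} Let $a^{(j)}$ be the vector of the $a_{i,j}$. If buyer $k$ does not follow the algorithm, set $a_{k,j}=a_k^*$ and note that $R_{k,t}\le2p_k\le2\delta$. The functions $\beta$ and $\omega$ defined by $a^{(j)}$ are determined before phase $j$. So Lemma~\ref{lem:hedge} gives, for $j\le J_0$,
\begin{equation}\label{eq:primal}
\sum_{t\in\text{phase }j}\E R_t(a^{(j)})\le C\ell(\epsilon_n+\delta).
\end{equation}

Let $\Psi_j=\sum_i\rho_i(a_{i,j}-a_i^*)^2$. Since $\sum_i\rho_i\le L^2$, we have $\Psi_1\le C$. Projection does not increase the distance to $a_i^*$, so
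\[
\E\Psi_{j+1}\le\E\Psi_j+2\gamma\,\E\sum_i(a_{i,j}-a_i^*)\rho_iy_{i,j}+C\gamma^2 ,
\]
where the sum is over the buyers who follow the algorithm. Given the past before phase $j$, the variable $\rho_iy_{i,j}$ has the same mean as $\frac1\ell\sum_{t\in\text{phase }j}(\rho_i-S_{i,t})$. Telescoping yields
\begin{equation}\label{eq:pace}
\sum_{j\le J_0}\ \sum_{t\in\text{phase }j}\E\sum_i(a_{i,j}-a_i^*)(S_{i,t}-\rho_i)\le C\ell\Big(\frac1\gamma+\gamma J\Big)\le CT\epsilon_n .
\end{equation}
Sum Lemma~\ref{lem:master} over the first $J_0$ phases and insert \eqref{eq:primal} and \eqref{eq:pace}. Use $D_t\le2$ in the remaining rounds. This proves part 1.

\emph{Utility under the algorithm.} Let $h=(\epsilon_n+\delta)^{1/3}$. We have $p_i^z\le Lp_i$, so in every play covered by part 1,
\begin{equation}\label{eq:err}
\err_i(h)\le Lp_iT\big(h+\delta+\Dist/h^2\big)\le Cp_iTh .
\end{equation}
Now let all buyers follow the algorithm. We show that
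\begin{equation}\label{eq:lower}
u_i\ge T\Lambda_i^*-Cp_iTh .
\end{equation}

Take $\hat b(z,w)=\min\{w,\beta^*(w)+2h\}$. Condition on the past and $z_t$, and let $q_t$ be the conditional mean of $(P_t-P_t^*)^2$. Since $m_{i,t}\le P_t$,
\[
\Pr\big(m_{i,t}<\beta^*(w)+2h\big)\ge\Pr\big(P_t^*\le\beta^*(w)\big)-\frac{q_t}{h^2}\ge K^*(w)-L\delta-\frac{q_t}{h^2}.
\]
It follows that
\[
\E\big[(w-\hat b)\one{\hat b>m_{i,t}}\big]\ge U^*(w)-2h-L\delta-\frac{q_t}{h^2}.
\]
This also holds when $\hat b=w$, because then $U^*(w)\le w-\beta^*(w)\le2h$.

Apply Lemma~\ref{lem:hedge} with this $\hat b$ and $\omega=1$, and use \eqref{eq:split} with $\alpha=e^{a_{i,j}}$. The spending in phase $j$ is $\rho_i\ell(1-y_{i,j})$, and the utility after phase $J_0$ is nonnegative. Hence
\begin{equation}\label{eq:util}
u_i\ge\ell\sum_{j\le J_0}\E\Big[\Lambda_i(e^{a_{i,j}})-\rho_i\big(e^{-a_{i,j}}-1\big)y_{i,j}\Big]-C\,\err_i(h)-Cp_iT\epsilon_n .
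\end{equation}

To bound the terms with $y_{i,j}$, let $\phi(x)=e^{-x}+x-1$ on $[-\ln(6L),0]$, extended to $\mathbb R$ by its tangent lines at the endpoints. Then $\phi\ge0$, $\phi(0)=0$, and $\phi'$ is $6L$-Lipschitz. Projection onto the interval does not increase $\phi$. Therefore
\[
\phi(a_{i,j+1})\le\phi(a_{i,j})-\gamma\big(e^{-a_{i,j}}-1\big)y_{i,j}+3L\gamma^2y_{i,j}^2 .
\]
Summing gives $\sum_{j\le J_0}\E[(e^{-a_{i,j}}-1)y_{i,j}]\le C\gamma J$. These terms thus cost at most $Cp_iT\epsilon_n$ in \eqref{eq:util}. Finally, $\Lambda_i(e^{a_{i,j}})\ge\Lambda_i^*$, $\Lambda_i^*\le p_i$ and $T-J_0\ell\le CT\epsilon_n$. With \eqref{eq:err}, this proves \eqref{eq:lower}.

\emph{Parts 2 and 3.} For part 2, apply Lemma~\ref{lem:upper} to a feasible mixture of switches in the play where all buyers follow the algorithm. For part 3, apply it to the actual bids of buyer $i$ in the play where she alone deviates. Both plays satisfy \eqref{eq:err}. In both cases her expected utility is at most $T\Lambda_i^*+Cp_iTh$, and comparison with \eqref{eq:lower} completes the proof. \qed

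\end{document}
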